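# SHARP ORDER AND DECAY THRESHOLDS FOR LEAST SQUARES CONVOLUTION ESTIMATORS OF THE DENSITY OF A LINEAR PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary density of an invertible linear process can be estimated by fitting a long autoregression and convolving kernel estimators based on the residuals and the fitted values. We determine how far root-$n$ consistency of this estimator extends when the fit is by least squares. Let the process be non-i.i.d., with an innovation density that satisfies moment and bounded variation conditions. Then Akaike's order selection and a suitable bandwidth give the rate $n^{-1/2}$ in weighted $L_1$-norms whenever the moving average coefficients satisfy $\sum s^{1/2}|\varphi_s|<\infty$ or have a decreasing summable majorant. We prove two lower bounds, both for innovations with all moments and for orders up to $n^\lambda$, $\lambda<1$. First, if $\sum s^{1/2}|\varphi_s|<\infty$, an order $p$ of size $n^{1/2}$ or more adds an error of size at least $p/n$ unless the innovations are normal. Second, the exponent $1/2$ in the decay condition cannot be lowered. For each smaller exponent there is a process for which the rate $n^{-1/2}$ is missed by a power of $n$, however the order, the bandwidth and a symmetric kernel are chosen.

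*AMS subject classification.* Primary: 62G07, 62G20, 62M10.

*Key words and phrases.* Akaike's criterion, long autoregression, overfitting bias, residual empirical process, partial autocorrelation, weighted $L_1$-norm.

## 1. Introduction.

A density that is known to be a convolution can often be estimated at the rate $n^{-1/2}$. This goes back to Frees (1994) for independent data and to Saavedra and Cao (1999) for moving averages. Truquet (2019) covers many time series models with a finite-dimensional parameter. For linear processes with infinitely many unknown coefficients, the strongest results we know of are those of Schick and Wefelmeyer (2007) in the supremum norm and Schick and Wefelmeyer (2008) in weighted $L_1$-norms.

Their estimator rests on a long autoregression. With least squares estimators, both papers need an order $o(n^{1/4})$, and the omitted autoregression coefficients must have absolute sum $o(n^{-1/2})$. For coefficients of exact order $s^{-a}$ this forces $a>3$. The second paper asks for a data-driven order. We show that Akaike's criterion provides one, that it works for every $a>1$, and that the true limit on the order is $n^{1/2}$. We also find the decay exponent at which the method breaks down.

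We observe $X_1,\dots,X_n$ from
$$X_t=\varepsilon_t+Y_t,\qquad Y_t=\sum_{s\ge1}\varphi_s\varepsilon_{t-s},\qquad \sum_{s\ge1}|\varphi_s|<\infty .$$
The innovations are i.i.d. with mean zero, variance $\sigma^2$ and density $f$. Let $N$ count the non-zero $\varphi_s$, $s\ge1$.

**(C)** $N\ge1$.

**(I)** *The function $\phi(z)=1+\sum\varphi_sz^s$ has no zero with $|z|\le1$.*

Then $1/\phi(z)=1-\sum\varrho_sz^s$ with summable $\varrho_s$, the variable $Y_0$ has a density $g$, and $X_0$ has density $h=f*g$.

Fix a largest order $p_n$, and let $\mathbb E_n$ denote the average over $j=p_n+1,\dots,n$. Given estimators $\hat\varrho_i$, with $\hat\varrho_i=0$ for $i>p_n$, put $\hat Y_j=\sum_i\hat\varrho_iX_{j-i}$ and $\hat\varepsilon_j=X_j-\hat Y_j$. With a kernel $k$, a bandwidth $b=b_n$ and $k_b=k(\cdot/b)/b$, the convolution estimator is
$$\hat h=\hat f*\hat g,\qquad \hat f(x)=\mathbb E_nk_b(x-\hat\varepsilon_j),\qquad \hat g(x)=\mathbb E_nk_b(x-\hat Y_j).$$
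For $1\le p\le p_n$ we write $\hat h_p$ when the $\hat\varrho_i$ minimize $\mathbb E_n\hat\varepsilon_j^2$ subject to $\hat\varrho_i=0$ for $i>p$. The minimum is denoted by $s_p^2$. Thus $\hat h_{p_n}$ is the least squares version of the estimator of Schick and Wefelmeyer. Akaike's order $\hat p$ minimizes $\log s_p^2+2p/n$ over $1\le p\le p_n$.

Let $V_r(x)=(1+|x|)^r$. Fix $r\ge0$, put $V=V_r$, and let $L_V$ be the space with norm $\|a\|_V=\int V|a|$. If the distributional derivative $da$ is a signed measure, then $\int V\,|da|$ is called the $V$-variation of $a$.

**(F)** *The density $f$ has a finite moment of order $4r+4$ and finite $V_{r+1}$-variation. If $N=1$, it has finite $V_{r+2}$-variation.*

**(K)** *The kernel is absolutely continuous, $\int k=1$, and $k,k'\in L_V$.*

**(B)** *We have $b_n\to0$ and $\liminf nb_n^4>0$.*

**(S)** $\sum_{p\ge1}p^{-1/2}\big(\sum_{s>p}\varphi_s^2\big)^{1/2}<\infty$.

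Condition (S) is the classical Szász–Stechkin condition for absolute convergence of a Fourier series. It holds if $\sum s^{1/2}|\varphi_s|<\infty$. Grouping into dyadic blocks shows that it also holds if $|\varphi_s|$ has a decreasing summable majorant. By Lemma 1 below, it is unchanged if $\varphi_s$ is replaced by $\varrho_s$.

Put $h_n=h*k_b*k_b$ and $T_p^2=\sum_{s>p/2}(\varphi_s^2+\varrho_s^2)$, and define
$$\mathbb F_n(x)=\mathbb E_nf(x-Y_j)-h(x),\qquad \mathbb G_n(x)=\mathbb E_ng(x-\varepsilon_j)-h(x),$$
$$\nu_i(x)=E[X_{-i}f(x-Y_0)],\qquad w_s(x)=\frac{d}{dx}E[\varepsilon_{-s}f(x-Y_0)],$$
$$\zeta_s=\sigma^{-2}\,\mathbb E_n\varepsilon_j\varepsilon_{j-s},\qquad \mathbb L_n=\mathbb F_n+\mathbb G_n-\sum_{s\ge1}\zeta_sw_s .$$
The first result allows arbitrary estimators of the coefficients.

**Theorem 1.** *Suppose (C), (I), (F), (K) and (B) hold, $p_n=O(n^{1/2})$, and $\sum_{i\ge1}(\hat\varrho_i-\varrho_i)^2=o_p(n^{-1/2})$. Then*
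$$\Big\|\hat h-h_n-\mathbb F_n-\mathbb G_n+k_b*k_b*\sum_{i\ge1}(\hat\varrho_i-\varrho_i)\nu_i'\Big\|_V=o_p(n^{-1/2}).$$

**Theorem 2.** *Suppose (C), (I), (F), (K) and (B) hold. Then $n^{1/2}\mathbb L_n$ converges weakly in $L_V$ to a centered Gaussian process.*

*(a) If $p_n\to\infty$, $p_n=o(n^{1/2})$ and $T_{p_n}^2=o(n^{-1/2})$, then $\|\hat h_{p_n}-h_n-\mathbb L_n\|_V=o_p(n^{-1/2})$.*

*(b) If (S) holds and $p_n\asymp n^{1/2}$, then $\|\hat h_{\hat p}-h_n\|_V=O_p(n^{-1/2})$. If, in addition, infinitely many $\varrho_s$ are non-zero, then $\|\hat h_{\hat p}-h_n-\mathbb L_n\|_V=o_p(n^{-1/2})$.*

Suppose that $N\ge m$ and that $k$ has finite $V_{r+m+1}$-norm and vanishing moments of orders $1,\dots,m$. Then
$$\|h_n-h\|_V=O(b_n^{m+1});\tag{1.1}$$
see Lemmas 9 and 10 of Schick and Wefelmeyer (2008). With $m=1$ and $b_n=n^{-1/4}$, part (b) therefore gives root-$n$ consistency for $h$ for every $N\ge1$. With $m\ge2$ and $nb_n^{2m+2}\to0$, we may replace $h_n$ by $h$ throughout.

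For $r=0$ and $N\ge2$, our assumptions on $f$ are those of their Theorem 2. In the other cases (F) asks for more. We also do not treat bandwidths of smaller order than $n^{-1/4}$.

The lower bounds use two further conditions.

**(M)** *The density $f$ has moments of all orders, and $p_n=O(n^\lambda)$ for some $\lambda<1$.*

**(P)** $\sum s^\gamma|\varphi_s|<\infty$ *for some $\gamma\in(0,1)$.*

They are stated in $L_1$ and hence hold in every $L_V$.

**Theorem 3.** *Suppose (C), (I), (B), (S), (M) and (P) hold, and (F) and (K) hold with $r=0$. Let $f$ be non-normal. Then there is a $c>0$ such that, for every $\epsilon>0$, with probability tending to one,*
$$\int|\hat h_p-h_n-\mathbb L_n|\ge cp/n\qquad\text{for all } \epsilon n^{1/2}\le p\le p_n .$$

In this setting, then, any order, random or not, must be $o_p(n^{1/2})$ for the expansion of Theorem 2 to hold. It must be $O_p(n^{1/2})$ for the rate in Theorem 2 to hold.

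**Theorem 4.** *Let $0<\beta<1/2$, and suppose (M) holds.*

*(a) There are coefficients satisfying (C), (I), $\sum_{s>p}\varphi_s^2=O(p^{-2\beta})$ and $\sum s^\gamma|\varphi_s|<\infty$ for all $\gamma<\beta$, with the following property. If $E[\varepsilon_0^3]\ne0$, then for some $c>0$, with probability tending to one,*
$$\int|\hat h_p-h|\ge c\,n^{-2\beta/(2\beta+1)}$$
*simultaneously for all $p\le p_n$, all bandwidths and all symmetric integrable kernels.*

*(b) This exponent is exact. Suppose (C) and (I) hold, (F) and (K) hold with $r=0$, the kernel is symmetric with finite $V_2$-norm, and $\sum_{s>p}\varphi_s^2=O(p^{-2\beta})$. If $p_n\asymp n^{1/(2\beta+1)}$ and $b_n\asymp n^{-\beta/(2\beta+1)}$, then*
$$\int|\hat h_{p_n}-h|=O_p(n^{-2\beta/(2\beta+1)}).$$

Centered exponential innovations qualify for both parts. Schick and Wefelmeyer (2008) assume $\sum s^\gamma|\varphi_s|<\infty$ for some $\gamma>1$, in addition to their truncation condition. By Theorems 2 and 4, the truncation condition can be dropped and $\gamma$ can be lowered to $1/2$, but no further. Our lower bounds concern the estimators $\hat h_p$; they are not minimax bounds.

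A bias of order $p/n$ in the residual distribution is known for linear regression; see Portnoy (1986) and Mammen (1996). Theorem 3 establishes this effect for long autoregressions and shows that it survives convolution with the distribution of the fitted values. Lee and Wei (1999) study residual empirical processes for autoregressions of growing deterministic order. Optimality of Akaike's criterion for prediction is due to Shibata (1980); see also Ing and Wei (2005) and Jirak and Köstenberger (2024). Under polynomial decay, an order that is optimal for prediction leaves a truncation error much larger than $n^{-1/2}$. Theorem 2 is possible because this error enters $\hat h_p$ only through its square.

Sections 2 and 3 collect facts on coefficients and moments. Section 4 expands the residual-based distribution functions in $L_V$. Section 5 treats least squares and Akaike's criterion. Section 6 computes the bias due to overfitting. Section 7 computes the bias due to truncation and constructs the example. The theorems are proved in Section 8, and Section 9 supplies a matrix bound.

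## 2. Sequences of coefficients.

From now on (I) holds and, after rescaling, $\sigma=1$. Constants $c,C$ may change from line to line.

We identify a sequence $v=(v_s)_{s\ge1}$ with $\sum v_sz^s$. We write $|v|$ and $|v|_1$ for its $\ell_2$- and $\ell_1$-norms, and put
$$|v|_\varphi=\sum_s|\varphi_sv_s|,\qquad \langle v,v'\rangle=\sum_sv_sv_s',\qquad Z_j(v)=\sum_sv_s\varepsilon_{j-s}.$$
With $e_i=z^i\phi$ we have $Z_j(e_i)=X_{j-i}$. By (I) and Parseval's identity,
$$c\sum a_i^2\le\Big|\sum a_ie_i\Big|^2\le C\sum a_i^2 .\tag{2.1}$$

Let $\Pi_p$ be the orthogonal projection onto $\mathcal S_p=\operatorname{span}(e_1,\dots,e_p)$, and $Q_p$ the projection onto the first $p$ coordinates. Put $y=\phi-1=\sum\varrho_ie_i$, $y_p=\Pi_py$ and $d_p=y-y_p$. With $\Delta=\sum_{i\ge1}(\hat\varrho_i-\varrho_i)e_i$ we have
$$\hat Y_j=Y_j+Z_j(\Delta),\qquad\hat\varepsilon_j=\varepsilon_j-Z_j(\Delta).$$

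**Lemma 1.** *(a) We have*
$$\Big(\sum_{s>p}\varrho_s^2\Big)^{1/2}\le \frac Cp\sum_{l=0}^{p-1}\Big(\sum_{s>l}\varphi_s^2\Big)^{1/2},$$
*and likewise with $\varphi$ and $\varrho$ interchanged. Hence (S) implies $\sum_l2^{l/2}T_{2^l}<\infty$ and $T_p^2=o(1/p)$. If either tail sum of squares is $O(p^{-2\beta})$ with $\beta<1$, then $T_p=O(p^{-\beta})$.*

*(b) We have $|d_p|\le CT_p$, $|d_p|_\varphi\le CT_p^2$ and, for $v\in\ell_2$,*
$$|v|_\varphi\le CT_p|v|+\sum_s|\varphi_s|\,|\langle v,\Pi_pz^s\rangle|.\tag{2.2}$$

*(c) In Hilbert–Schmidt norm, $\|\Pi_p-Q_p\|_{HS}^2\le C\sum_i\min(i,p)\varrho_i^2=o(p)$.*

*Proof.* On the unit circle, increments of $1/\phi$ and of $\phi$ are comparable. Hence $\sum\varrho_s^2\sin^2(sx)\asymp\sum\varphi_s^2\sin^2(sx)$. Averaging over $0\le x\le1/p$ gives
$$\sum_{s>p}\varrho_s^2\le Cp^{-2}\sum_s\min(s,p)^2\varphi_s^2 .$$
Write $\min(s,p)=\sum_{l<p}\mathbf 1[s>l]$ and use the triangle inequality to obtain (a).

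Since $z^s=e_s-\sum_i\varrho_ie_{s+i}$, we have
$$|z^s-\Pi_pz^s|^2\le C\sum_{i>p-s}\varrho_i^2,\qquad s\le p.\tag{2.3}$$
Similarly $|d_p|\le CT_p$. If $v\perp\mathcal S_p$, then (2.3) gives $|v_s|\le CT_p|v|$ for $s\le p/2$, while $\sum_{s>p/2}|\varphi_sv_s|\le T_p|v|$. Applied to $v-\Pi_pv$, this proves (2.2) and hence (b).

Both projections have rank $p$, so $\|\Pi_p-Q_p\|_{HS}^2=2\sum_{s\le p}|z^s-\Pi_pz^s|^2$. Now (2.3) gives (c). □

## 3. Some moment inequalities.

Let $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$ and $P_t=E(\cdot|\mathcal F_t)-E(\cdot|\mathcal F_{t-1})$. Consider a function $m$ of $\varepsilon_0,\varepsilon_{-1},\dots$ with values in a separable Hilbert space. Let $m_j$ be its shift to time $j$, and let $m^{(l)}$ result from replacing $\varepsilon_{-l}$ by zero. We write $\|\cdot\|_q$ for the $q$-th moment norm.

Burkholder's inequality, applied for each $l$ to $\sum_jP_{j-l}m_j$, gives the familiar bound (Hannan, 1973; Wu, 2005)
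$$\|\mathbb E_nm_j-Em\|_q\le Cn^{-1/2}\sum_{l\ge0}\|P_{-l}m\|_q\le Cn^{-1/2}\sum_{l\ge0}\|m-m^{(l)}\|_q,\qquad q\ge2.\tag{3.1}$$
If $\sum_l\|P_{-l}m\|_2<\infty$, then $n^{1/2}(\mathbb E_nm_j-Em)$ has a centered Gaussian limit; see Dedecker and Merlevède (2003).

Repeated use of Burkholder's inequality also bounds the $q$-norm of a multilinear polynomial of fixed degree in the innovations. The bound is a constant times the $\ell_2$-norm of the coefficients, provided $E|\varepsilon_0|^q<\infty$.

Interpret $\langle\zeta,v\rangle$ as the martingale average $\mathbb E_n\varepsilon_jZ_j(v)$. This defines $A\zeta$ for operators $A$ of finite rank. Put
$$D(v,v')=\mathbb E_nZ_j(v)Z_j(v')-\langle v,v'\rangle .$$
Let $D_pv'\in\mathcal S_p$ represent the functional $D(\cdot,v')$ on $\mathcal S_p$, and let $\|D\|$ be the norm of the form $D$ on $\mathcal S_{p_n}$.

**Lemma 2.** *Let $q\ge2$ and $E|\varepsilon_0|^{2q}<\infty$. For non-random $v$, $v'$ and $A$,*
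$$\|\langle\zeta,v\rangle\|_q\le Cn^{-1/2}|v|,\qquad\|A\zeta\|_q\le Cn^{-1/2}\|A\|_{HS},$$
$$\|D(v,v')\|_q\le Cn^{-1/2}|v|_1|v'|,\qquad\|D_pv'\|_q\le C(p/n)^{1/2}|v'|.$$

*Proof.* The first bound is Burkholder's inequality, and the second follows by summing squares over an orthonormal basis. For the third it suffices to take $v=z^s$. The coordinates $s'>s$, $s'=s$ and $s'<s$ of $v'$ then contribute a martingale, an i.i.d. average and a reverse martingale. The fourth follows from $|D_pv'|^2\le C\sum_{i\le p}|D(e_i,v')|^2$. □

The next lemma is proved in Section 9.

**Lemma 3.** *Let $q\ge4$, $E|\varepsilon_0|^q<\infty$ and $p_n^{1+2/q}=O(n)$. Then $E\|D\|=O\big((p_n^{1+2/q}/n)^{1/2}\big)$.*

Thus $E\|D\|$ tends to zero like a power of $n$ in two situations: under (M), and when $p_n=O(n^{1/2})$ and the fourth moment is finite.

## 4. Residual-based distribution functions.

In this section (C) and (F) hold. The Hilbert space $H=L_2(V_{2r+2}(x)\,dx)$ embeds continuously in $L_V$. We repeatedly use
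$$\|a(\cdot-t)-a\|_V\le|t|V(t)\int V\,|da|.\tag{4.1}$$

Let $\tau$ be the index of the second non-zero $\varphi_s$, or of the only one if $N=1$. Put $E_j=E(\cdot|\mathcal F_{j-\tau-1})$ and $U_j=E_jY_j$. For small $\theta\in\mathbb R^\tau$, let $S_\theta=\sum_{s=1}^\tau(\varphi_s+\theta_s)\varepsilon_{-s}$ have distribution function $\Psi_\theta$ and density $\psi_{0,\theta}$. For $1\le s\le\tau$, let $\psi_{s,\theta}$ be the density of the signed measure $E[\varepsilon_{-s};S_\theta\in dx]$. Write $\psi_s=\psi_{s,0}$.

**Lemma 4.** *The functions $\psi_s$ lie in $H$ and have finite $V$-variation. If $N\ge2$, then $\|\psi_s(\cdot-t)-\psi_s\|_H\le C|t|V(t)$. For every $N\ge 1$ and small $\theta$,*
$$\Big\|\Psi_\theta(\cdot-t)-\Psi_0+t\psi_0+\sum_{s=1}^\tau\theta_s\psi_s\Big\|_V\le C(t^2+|\theta|^2)V(t).\tag{4.2}$$

*Proof.* The function $\psi_{s,\theta}$ is a convolution of $\tau$ factors. The $i$-th is the image of $f(x)\,dx$, or of $xf(x)\,dx$ if $i=s$, under multiplication by $\varphi_i+\theta_i$. Call it regular if $\varphi_i\neq0$.

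By (F), $V_{r+1}f$ is bounded, and $f$ and $xf(x)$ lie in $H$ and have finite $V$-variation. These two properties pass to $\psi_{s,\theta}$, uniformly for small $\theta$. If $N\ge2$, one regular factor is a rescaled $f$, which has finite $V_{r+1}$-variation, and the other lies in $H$. Hence $\psi_s'\in H$, and the increment is at most $C\min(|t|,1)V_{r+1}(t)\le C|t|V(t)$.

Next, $\|\psi_{s,\theta}-\psi_s\|_V\le C|\theta|$. To see this, change one $\theta_i$ at a time. If there is a regular factor other than the $i$-th, the change shifts that factor by $\theta_i\varepsilon_{-i}$, and (4.1) applies. Otherwise $N=1$ and the change rescales $a=f$ or $a=xf(x)$. The derivative with respect to scale is then a rescaled version of the measure $-d(xa)$, which integrates $V$ by (F).

Now (4.2) follows from (4.1) and the identity
$$\Psi_\theta(\cdot-t)-\Psi_0=-\int_0^1\Big(t\psi_{0,u\theta}+\sum_s\theta_s\psi_{s,u\theta}\Big)(\cdot-ut)\,du.\qquad\square$$

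Let $g_s$ be the density of $E[\varepsilon_{-s};Y_0\in dx]$, so that $w_s=g_s*df$. The random function
$$\Lambda_j(v)=E_j[Z_j(v)]\,\psi_0(\cdot-U_j)+\sum_{s=1}^\tau v_s\psi_s(\cdot-U_j)$$
has mean $\Lambda(v)=\sum v_sg_s$. Lemma 4 yields
$$\|g_s\|_H\le C|\varphi_s|,\qquad\int V\,|d\Lambda(v)|\le C|v|,\qquad E\|\mathbb E_n\Lambda_j(v)-\Lambda(v)\|_H^2\le C|v|_1^2/n.\tag{4.3}$$
For the first bound, note that $g_s=0$ if $\varphi_s=0$, and that for $s>\tau$
$$g_s=E\big[\varepsilon_{-s}\big(\psi_0(\cdot-U_0)-\psi_0(\cdot-U_0^{(s)})\big)\big].$$
The second follows by taking expectations of variations. For the third use (3.1). Setting $\varepsilon_{-l}=0$, $l>\tau$, changes $\Lambda_0(v)$ in $H$ by at most
$$C\Big(|v_l|+|\varphi_l|\big(|v|+|(E_0Z_0(v))^{(l)}|\big)\Big)V_{r+1}(U_0^{(l)})\,V_{r+2}(\varepsilon_{-l}),$$
and the last factor is independent of the others.

Let $F,G$ be the distribution functions of $\varepsilon_0,Y_0$. Let $\tilde F,\tilde G,\hat F,\hat G$ be the empirical distribution functions of $\varepsilon_j,Y_j,\hat\varepsilon_j,\hat Y_j$.

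**Lemma 5.** *The sequence $n^{1/2}(\tilde F-F,\ \tilde G-G,\ \sum_s\zeta_sg_s)$ has a centered Gaussian limit in $H^3$.*

*Proof.* The summands are square-integrable in $H$. In the first and third components they are martingale differences. In the second, for $l>\tau$, the projection $P_{-l}$ equals $P_{-l}[\Psi_0(\cdot-U_0)-\Psi_0(\cdot-U_0^{(l)})]$. Its norm is at most $C|\varphi_l|$ because $\psi_0\in H$. □

**Proposition 1.** *Let $|\Delta|=O_p(\delta)$ with $0<\delta=\delta_n\to0$. Assume one of the following:*

*(i) $p_n=O(n^{1/2})$ and $\delta=O(n^{-1/4})$;*

*(ii) $r=0$ and (M) holds.*

*Then*
$$\|\hat F-\tilde F\|_V+\|\hat G-\tilde G+\Lambda(\Delta)\|_V=O_p\big(\delta^2+\delta(p_n/n)^{1/2}+(\delta^2/n)^{1/3}\big)+o_p(n^{-1/2}).$$

The proof separates the cost of the supremum over coefficients from the cost of the norm, in the spirit of the chain rule of Maurer (2016).

*Proof.* Put $y^*=\sum_{i>p_n}\varrho_ie_i$. By (2.1), after multiplying $\delta$ by a constant, we may assume $|y^*|\le\delta$. It then suffices to prove the bound uniformly for $\Delta=v-y^*$, with $v$ ranging over the ball $B$ of radius $\delta$ in $\mathcal S_{p_n}$. Dominated convergence gives $|y^*|_1\to0$.

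*Step 1: a good event.* Put $\varphi_0=1$, $\omega_s=|\varphi_s|+\mathbf 1[s\le\tau]$ and $A_j=\sum_{s\ge0}\omega_s|\varepsilon_{j-s}|$. In case (i), let $I_j$ be the indicator of $\sup_{v\in B}|E_jZ_j(v-y^*)|\le K$. In case (ii), let $I_j=1$. Let $\Omega$ be the event that all $I_j=1$ and
$$\mathbb E_n(1+E_j)\big[V(A_j)^2Z_j(v)^2\big]\le K|v|^2\qquad\text{for all }v\in\mathcal S_{p_n}\cup\{y^*\}.\tag{4.4}$$
We claim that $\liminf P(\Omega)\to1$ as $K\to\infty$.

In case (i), cover $\{1,\dots,n\}$ by $O(n^{1/2})$ blocks of length $O(n^{1/2})$ and at least $p_n$. The block sums of $X_t^2$ have means and variances $O(n^{1/2})$. Hence $\max_j\sum_{i\le p_n}X_{j-i}^2=O_p(n^{1/2})$. Fourth moments give $\max_j|\varepsilon_j|=O_p(n^{1/4})$ and $\max_j|Z_j(y^*)|=O_p(n^{1/4}\delta)$. This takes care of the $I_j$.

For $v=y^*$, (4.4) follows from Markov's inequality. For general $v$ we have
$$E_j[V(A_j)^2Z_j(v)^2]\le CV(A_j)^2\big(Z_j(v)^2+|v|^2V_2(A_j)\big).$$
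So it remains to bound the norm of the $p_n\times p_n$ matrix with entries $\mathbb E_nV(A_j)^2X_{j-i}X_{j-i'}$. In case (ii), Lemma 3 does this.

In case (i), the mean of the matrix has bounded norm by the Cauchy–Schwarz inequality. Setting $\varepsilon_{-l}=0$ changes $V(A_0)^2X_{-i}X_{-i'}$ by at most
$$C(\omega_l+|\varphi_{l-i}|+|\varphi_{l-i'}|)\,V_{2r+2}(\varepsilon_{-l})\,V_{2r}(A_0^{(l)})V_1(X_{-i}^{(l)})V_1(X_{-i'}^{(l)}),$$
where $\varphi_s=0$ for $s<0$. By (3.1) the entries have variance $O(1/n)$. The centered matrix therefore has Hilbert–Schmidt norm $O_p(p_nn^{-1/2})=O_p(1)$. The claim follows. Constants may now depend on $K$.

*Step 2: the martingale part.* Let $(W_j,W_j(v))$ be either $(Y_j,\ Y_j+Z_j(v-y^*))$ or $(\varepsilon_j,\ \varepsilon_j-Z_j(v-y^*))$. If $I_j=1$ and $n$ is large, then $V(W_j)$, $V(W_j(v))$ and $V(Z_j(v-y^*))$ are at most $CV(A_j)$. Put
$$\mathbb M_v(x)=\mathbb E_nI_j(1-E_j)\big(\mathbf 1[W_j(v)\le x]-\mathbf 1[W_j\le x]\big).$$
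This is the distribution function of a signed measure $\mu_v$ of total mass zero. By (4.4), $\sup_{v\in B}\int V_{r+2}\,d|\mu_v|=O_p(1)$ on $\Omega$.

Let $J=\lceil(n/\delta^2)^{1/3}\rceil$, and cut the line at the points with $1+|x|=J/l$, $l=1,\dots,J$. On a bounded cell $\mathcal C$, the quantity $1+|x|$ varies by a factor of at most two, and the length of the cell is at most $2(1+|x|)^2/J$. Either $\mathbb M_v$ has constant sign on $\mathcal C$, or it is bounded there by $|\mu_v|(\mathcal C)$. Hence
$$\int_{\mathcal C}V|\mathbb M_v|\le\Big|\int_{\mathcal C}V\mathbb M_v\Big|+\frac CJ\int_{\mathcal C}V_{r+2}\,d|\mu_v|.$$
The two unbounded cells contribute at most $J^{-1}\int V_{r+2}\,d|\mu_v|$. Thus, uniformly in $v$,
$$\|\mathbb M_v\|_V\le\max_\xi\int\xi V\mathbb M_v+O_p(1/J).$$
Here $\xi$ runs through at most $4^J$ functions that equal $1$ or $-1$ on each bounded cell and vanish elsewhere.

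Fix $\xi$ and put $\Theta(x)=\int_0^x\xi V$. Then
$$S(v):=\int\xi V\mathbb M_v=-\mathbb E_nI_j(1-E_j)\big(\Theta(W_j(v))-\Theta(W_j)\big),$$
$$I_j|\Theta(W_j(v))-\Theta(W_j(v'))|\le CV(A_j)|Z_j(v-v')|.$$
The summands of $S(v)$ are martingale differences along each residue class modulo $\tau+1$. A square-integrable martingale $M$ starting at zero satisfies
$$P(|M_n|\ge x,\ [M]_n+\langle M\rangle_n\le a)\le2e^{-x^2/(2a)};$$
see Bercu and Touati (2008, Theorem 2.1). With (4.4) this gives
$$P\big(\Omega,\ |S(v)-S(v')|>x|v-v'|n^{-1/2}\big)\le Ce^{-cx^2}.$$
In the same way, $P(\Omega,\ |S(0)|>x\delta n^{-1/2})\le Ce^{-cx^2}$.

Apply Dudley's entropy bound in its tail form (Vershynin, 2018, Theorem 8.1.6) to $\mathbf 1_\Omega S$ on the $p_n$-dimensional ball $B$. It yields
$$P\Big(\Omega,\ \sup_B|S|>C\delta n^{-1/2}(p_n^{1/2}+x)\Big)\le Ce^{-x^2}.$$
Take $x^2=2J$ and sum over $\xi$. On $\Omega$ we obtain
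$$\sup_{v\in B}\|\mathbb M_v\|_V=O_p\big(\delta(p_n/n)^{1/2}+(\delta^2/n)^{1/3}\big).$$

*Step 3: the conditional means.* For $\hat G-\tilde G$, what remains is
$$\mathbb E_n[\Psi_\theta(\cdot-U_j-E_jZ_j(\Delta))-\Psi_0(\cdot-U_j)],\qquad \theta=(\Delta_1,\dots,\Delta_\tau).$$
By (4.2) and (4.4) this equals $-\mathbb E_n\Lambda_j(\Delta)+O_p(\delta^2)$ in $L_V$. Apply (4.3) to $e_1,\dots,e_{p_n}$ and to $y^*$, and use the Cauchy–Schwarz inequality. Uniformly in $v\in B$,
$$\|\mathbb E_n\Lambda_j(\Delta)-\Lambda(\Delta)\|_V=O_p\big(\delta(p_n/n)^{1/2}+n^{-1/2}|y^*|_1\big).$$

For $\hat F-\tilde F$, what remains is
$$\mathbb E_nE_j[F(\cdot+Z_j(\Delta))-F]=f\,\mathbb E_nE_jZ_j(\Delta)+O_p(\delta^2).$$
By (3.1), the average $\mathbb E_nE_jZ_j(\Delta)$ obeys the preceding bound as well. □

## 5. Least squares and Akaike's criterion.

In this section either (M) holds, or $p_n=O(n^{1/2})$ and the fourth moment is finite. Let $Z_j(\hat y_p)$, with $\hat y_p\in\mathcal S_p$, be the fitted values of order $p$. Put $v_p=\hat y_p-y_p$, so that $\Delta=\hat y_p-y=v_p-d_p$. The normal equations read
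$$v_p=\Pi_p\zeta+D_pd_p-D_pv_p.\tag{5.1}$$

**Lemma 6.** *For non-random orders $p\le p_n$ with $p\to\infty$,*
$$|\hat y_p-y|^2=O_p(p/n+T_p^2),\qquad|\hat y_p-y-\zeta|_\varphi=O_p(p/n+T_p^2)+o_p(n^{-1/2}).$$

*Proof.* By (5.1) and Lemmas 2 and 3, $|v_p|^2=O_p(p/n)$. Hence
$$|v_p-\Pi_p\zeta|_\varphi\le\sum_s|\varphi_s|\big(|D_pd_p|+|D_p\Pi_pz^s|\,|v_p|\big)=O_p(p/n+T_p^2).$$
By (2.3),
$$E|\zeta-\Pi_p\zeta|_\varphi\le Cn^{-1/2}\sum_s|\varphi_s|\,|z^s-\Pi_pz^s|=o(n^{-1/2}).$$
Lemma 1(b) takes care of $d_p$. □

**Lemma 7.** *Suppose (S) holds and $p_n\asymp n^{1/2}$. Then $|\hat y_{\hat p}-y|=o_p(n^{-1/4})$ and $|\hat y_{\hat p}-y-\zeta|_\varphi=O_p(n^{-1/2})$. The latter is $o_p(n^{-1/2})$ if infinitely many $\varrho_s$ are non-zero.*

*Proof.* The regressions are nested. So by Lemma 3, uniformly in $p\le p'\le p_n$,
$$s_p^2-s_{p'}^2=(1+o_p(1))\,|\hat y_{p'}-\hat y_p|^2 .\tag{5.2}$$
Moreover, $s_1^2=O_p(1)$ and $s_{p_n}^2=1+o_p(1)$. Since $T_p^2=o(1/p)$, there are non-random $\bar p\to\infty$ with $\bar p=o(n^{1/2})$ and $T_{\bar p}^2=o(n^{-1/2})$.

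We first show that $\hat p=o_p(n^{1/2})$. Let $p'\asymp n^{1/2}$ be non-random. By (5.1) and Lemmas 1–3 and 6,
$$|\hat y_{p'}-\hat y_{\bar p}-Q_{p'}\zeta|=o_p(n^{-1/4}).$$
The usual calculation for portmanteau statistics (cf. Hong, 1996) gives $|Q_{p'}\zeta|^2=(1+o_p(1))p'/n$. Indeed, $E\zeta_s^2=1/(n-p_n)$ and $E\zeta_s^4=O(n^{-2})$. For $s\ne t$, a term in $\operatorname{Cov}(\zeta_s^2,\zeta_t^2)$ vanishes unless its four index pairs form a connected graph. There are $O(n)$ such terms, so this covariance is $O(n^{-3})$.

Fix $\epsilon>0$. A bounded number of such $p'$ suffices to provide, for each $p\in[\epsilon n^{1/2},p_n]$, one with $p\le p'\le\min(3p/2,p_n)$. Uniformly in these $p$,
$$\log s_{\bar p}^2-\log s_p^2\le(s_{\bar p}^2-s_{p'}^2)/s_{p_n}^2\le(3/2+o_p(1))\,p/n .$$
With probability tending to one, this is smaller than $2(p-\bar p)/n$. Hence $\hat p=o_p(n^{1/2})$. Enlarging $\bar p=o(n^{1/2})$ if necessary, we may work on the event $\hat p\le\bar p$.

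The definition of $\hat p$ and (5.2) give $|\hat y_p-\hat y_{\hat p}|^2\le O_p(1)\,p/n$, uniformly in $p\ge\hat p$. With $p=\bar p$, this and Lemma 6 prove the first assertion.

Put $k_l=\min(2^l,\bar p)$, and write $\hat y_{\bar p}-\hat y_{\hat p}=\sum_{l\ge0}u_l$ with
$$u_l=\hat y_{\max(k_{l+1},\hat p)}-\hat y_{\max(k_l,\hat p)}.$$
Only indices with $\hat p/2<2^l<\bar p$ contribute. For these, $u_l\in\mathcal S_{k_{l+1}}$ and $|u_l|^2\le O_p(1)2^l/n$ uniformly. The normal equations give $\langle u_l,v\rangle=-D(u_l,v)$ for $v\in\mathcal S_{2^l}$. By (2.2),
$$|u_l|_\varphi\le|u_l|\Big(CT_{2^l}+\sum_s|\varphi_s|\,|D_{k_{l+1}}\Pi_{2^l}z^s|\Big).$$
The last sum has mean at most $C(2^l/n)^{1/2}$. Therefore
$$|\hat y_{\bar p}-\hat y_{\hat p}|_\varphi\le O_p(n^{-1/2})\sum_{l:\,2^l>\hat p/2}2^{l/2}T_{2^l}+O_p(\bar p/n).$$
The series converges by Lemma 1, and Lemma 6 gives the second assertion.

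If infinitely many $\varrho_s$ are non-zero, then $d_p\ne0$ for all $p$. Since $|d_{\hat p}|\le|\hat y_{\hat p}-y|=o_p(1)$, we get $\hat p\to\infty$ in probability. The remaining part of the series is then $o_p(1)$. □

## 6. The effect of overfitting.

In this section (M) and (P) hold. Wiener's lemma is valid in the algebra with norm $\sum(1+s)^\gamma|v_s|$, so $\sum s^\gamma|\varrho_s|<\infty$. The inequality of Baxter (1962) says that, for large $p$, the coefficients $\varrho_{p,i}$ of the best linear predictor of order $p$ satisfy
$$\sum_{i\le p}|\varrho_{p,i}-\varrho_i|\le C\sum_{i>p}|\varrho_i|.$$
Hence
$$T_p+|d_p|_1\le Cp^{-\gamma}.\tag{6.1}$$

Put $\kappa=p/n$. Borrowing a notation from random matrix theory, we write $R_p\prec a_p$ if $\max_{p\le p_n}|R_p|/a_p=O_p(n^\epsilon)$ for every $\epsilon>0$. This holds if $\|R_p\|_q\le C_qa_p$ for all $q$. The letter $\eta$ denotes a positive exponent that may decrease from line to line.

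We write $R_p\approx R_p'$ if
$$R_p-R_p'\prec p^{-\eta}(\kappa+n^{-1/2}).$$
Such a difference is $o_p(\kappa)$ uniformly over $p\ge\epsilon n^{1/2}$. Note that $\kappa^{3/2}\approx0$ by (M).

Call a complex function $m$ of $\varepsilon_0,\varepsilon_{-1},\dots$, which may depend on $p$, *admissible* if for all $q$
$$\|m\|_q\le C_q,\qquad\sum_{l\ge s}\|m-m^{(l)}\|_q\le C_q(1+s)^{-\gamma},\quad0\le s\le p .$$
For such $m$ put $\bar m=(E[m\varepsilon_{-s}])_{s\ge1}$ and
$$\xi(v)=\mathbb E_nm_jZ_j(v)-\langle\bar m,v\rangle .$$
By (3.1), $\|\xi(v)\|_q\le C_qn^{-1/2}|v|_1$ for non-random $v$. Since $|\bar m_s|\le\|m-m^{(s)}\|_2$, the variable $Z_0(\bar m)$ is admissible too. Write $|v|_n^2=\mathbb E_nZ_j(v)^2$.

**Lemma 8.** *We have $|v_p|^2\prec\kappa$. For admissible $m$, the difference $x_p=v_p-Q_p\zeta$ satisfies*
$$|x_p|^2+|x_p|_n^2+|\xi(x_p)|\prec\kappa p^{-\eta}.$$

*Proof.* The bounds on $|v_p|$ and $|x_p|$ follow from (5.1), (6.1) and Lemmas 1(c), 2 and 3.

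Write $v_p=a\phi$ with $a=\sum_{i\le p}a_iz^i$, so that $|a|^2\prec\kappa$. Put $\phi^*=\sum_{l>p}\varphi_lz^l$ and $v^*=a\phi^*$. Then $|v^*|\le Cp^{-\gamma}|a|$ and
$$|\xi(v^*)|\le|a|\Big(\sum_{i\le p}|\xi(z^i\phi^*)|^2\Big)^{1/2}\prec\kappa p^{-\gamma}.$$

Let $R_l$ be the supremum of $|v|_n$ over unit vectors supported on $l+1,\dots,l+p_n$. These variables have the same distribution, and their mean is bounded by Lemma 3 with $\phi=1$. Thus
$$|v^*|_n\le|a|\,p^{-\gamma}\sum_l l^\gamma|\varphi_l|R_l\prec\kappa^{1/2}p^{-\gamma}.$$

The remaining part $x=x_p-v^*$ is supported on $1,\dots,2p$. So $|x|_n\le(R_0+R_{p_n})|x|$ and $|\xi(x)|\le|x|\,(\sum_{s\le2p}|\xi(z^s)|^2)^{1/2}$. The lemma follows. □

**Lemma 9.** *For admissible $m$,*
$$\mathbb E_nm_jZ_j(v_p)\approx\langle\bar m,\zeta\rangle+\kappa E[m\varepsilon_0].$$
*Moreover, $|v_p|_n^2\approx\kappa$.*

*Proof.* We first show
$$\sum_{s\le p}\zeta_s\,\xi(z^s)\approx\kappa E[m\varepsilon_0].\tag{6.2}$$
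All bounds in this part of the proof refer to $q$-norms with arbitrary $q$. Split
$$m_j\varepsilon_{j-s}-\bar m_s=E[m]\,\varepsilon_{j-s}+\big\{(E(m_j|\mathcal F_{j-s})-Em)\varepsilon_{j-s}-\bar m_s\big\}+\sum_{0\le l<s}(P_{j-l}m_j)\varepsilon_{j-s}.$$
We have $\mathbb E_n\varepsilon_{j-s}-\mathbb E_n\varepsilon_j=O(p^{1/2}/n)$ and $\sum_{s\le p}\zeta_s=O(\kappa^{1/2})$. So the first term contributes $O(p^{1/2}/n+\kappa^{3/2})$ to (6.2). By (3.1), the average of the second term is $O(s^{-\gamma}n^{-1/2})$, so it contributes $O(\kappa p^{-\gamma})$.

For the third term fix $l$, and put $\mu_t=P_tm_{t+l}$ and $n'=n-p_n$. The contribution of this $l$ is
$$n'^{-2}\sum_{i,t}\varepsilon_i\mu_tK_{it},\qquad K_{it}=\sum_{s=l+1}^p\varepsilon_{i-s}\varepsilon_{t+l-s},$$
where $i$ and $t+l$ run from $p_n+1$ to $n$. We have $K_{it}=O(p^{1/2})$ unless $i=t+l$, in which case $K_{it}=p-l+O(p^{1/2})$. Each of the following bounds carries a factor $\|\mu_0\|_{q'}$ for some $q'$, and these factors are summable in $l$.

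The terms with $t<i$ form a martingale $\sum_i\varepsilon_iW_i$ with $W_i=\sum_{t<i}\mu_tK_{it}$. The indices $t\ge i-p$ contribute $O(p^{3/2})$ to $W_i$. The others contribute
$$\sum_s\varepsilon_{i-s}\sum_{t<i-p}\mu_t\varepsilon_{t+l-s}=O((np)^{1/2}),$$
because the inner sums are martingale sums that are independent of $\varepsilon_{i-p},\dots,\varepsilon_{i-1}$. After normalization, the terms with $t<i$ are thus $O(\kappa^{3/2}+p^{1/2}/n)$.

The terms with $i<t$ form a martingale in $t$. Splitting at $i=t-p$ gives the same bound.

The terms with $i=t$ are $O(p^{1/2}/n)$ if $l\ge1$. If $l=0$, they equal $(p/n')E[\varepsilon_0\mu_0]+O(p^{1/2}/n)$, and $E[\varepsilon_0\mu_0]=E[m\varepsilon_0]$. This proves (6.2).

With Lemma 8 we obtain
$$\xi(v_p)\approx\kappa E[m\varepsilon_0].\tag{6.3}$$
Taking $m=\varepsilon_0$ in (6.2) gives $|Q_p\zeta|^2\approx\kappa$. Lemmas 3 and 8 then give $|v_p|_n^2\approx\kappa$.

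It remains to treat $\langle\bar m,v_p\rangle$. Put $m^*=\bar m-\Pi_p\bar m$. Then $|m^*|\le Cp^{-\gamma}$ by (2.3) and admissibility. By (5.1),
$$\langle\bar m,v_p\rangle=\langle\bar m,\zeta\rangle-\langle m^*,\zeta\rangle+D(d_p,\Pi_p\bar m)+D(m^*,v_p)-D(\bar m,v_p).$$
By Lemma 2 and (6.1), the second and third terms are $\prec n^{-1/2}p^{-\gamma}$, and the fourth is $\prec\kappa p^{-\gamma}$. The last is $\approx0$ by (6.3) applied to $Z_0(\bar m)$, which is uncorrelated with $\varepsilon_0$. □

**Lemma 10.** *If $m$ is admissible and $|m|\le1$, then $\mathbb E_nm_jZ_j(v_p)^2\approx\kappa E[m]$.*

*Proof.* By Lemma 9 we must show $\mathbb E_n(m_j-Em)Z_j(v_p)^2\approx0$. Choose $L=\lfloor n^{\eta_0}\rfloor$ with $0<\eta_0<\min(1/4,(1-\lambda)/2)$.

By Lemma 2, the empirical Gram matrix of $\varepsilon_{j-1},\dots,\varepsilon_{j-L}$ has norm $O_p(1)$. By Lemma 8, $|Q_Lv_p|\prec(L/n)^{1/2}+\kappa^{1/2}p^{-\eta}$. Since $(L\kappa/n)^{1/2}\le n^{-1/8}(\kappa+n^{-1/2})$, we may replace $v_p$ by $v'=v_p-Q_Lv_p$.

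Write
$$m_j-Em=\sum_{l=0}^LP_{j-l}m_j+\big(E(m_j|\mathcal F_{j-L-1})-Em\big).$$
The maximum over $j$ of the last term is $\prec\min(L,p)^{-\gamma}$. Since $|v'|_n^2\prec\kappa$, its contribution is $\approx0$.

Let $\mathbf x_j$ be the vector with coordinates $Z_j(e-Q_Le)$, where $e$ runs through an orthonormal basis of $\mathcal S_{p_n}$. This vector is $\mathcal F_{j-L-1}$-measurable, $\max_j|\mathbf x_j|^2\prec p_n$, and $\mathbb E_n\mathbf x_j\mathbf x_j^\top$ has norm $O_p(1)$. For $l\le L$, the real and imaginary parts of
$$\sum_j(P_{j-l}m_j)\,\mathbf x_j\mathbf x_j^\top\mathbf 1[|\mathbf x_j|^2\le n^\epsilon p_n]$$
are martingales of symmetric matrices. Their increments have norm at most $R=2n^\epsilon p_n$. Their predictable quadratic variations have norm $O_p(n^{1+\epsilon}p_n)$, uniformly in $l$ and $p$.

By Tropp (2011, Theorem 1.2), the probability that such a martingale has norm at least $x$ while its predictable variation has norm at most $a$ is bounded by
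$$2p_n\exp\big(-x^2/(2a+2Rx/3)\big).$$
Hence these matrices have norm $\prec(np_n)^{1/2}$, uniformly in $l$. Their total contribution is $\prec L(p_n/n)^{1/2}\kappa$, which is $\approx0$. □

Let $\chi$, $\chi_Y$ and $\chi_X$ be the characteristic functions of $\varepsilon_0$, $Y_0$ and $X_0$. For fixed real $u$ and the fit of order $p$, put
$$\hat\chi_p=\mathbb E_ne^{iu\hat\varepsilon_j}\;\mathbb E_ne^{iu\hat Y_j},\qquad\chi_p=E\big[e^{iu(\varepsilon_0+Z_0(d_p))}\big]\,E\big[e^{iuZ_0(y_p)}\big],$$
$$\ell_n=\chi_Y(u)\big(\mathbb E_ne^{iu\varepsilon_j}-\chi(u)\big)+\chi(u)\Big(\mathbb E_ne^{iuY_j}-\chi_Y(u)+iu\sum_s\zeta_sE[\varepsilon_{-s}e^{iuY_0}]\Big).$$
Then $\ell_n=O_p(n^{-1/2})$. Under (C) and (F), $\ell_n=\int e^{iux}\mathbb L_n(x)\,dx$.

**Proposition 2.** *We have*
$$\hat\chi_p\approx\chi_p+\ell_n-\kappa\,u\big(\chi'(u)+u\chi(u)\big)\chi_Y(u).$$

*Proof.* By (6.1), the variables $m'=e^{iu(\varepsilon_0+Z_0(d_p))}$ and $m''=e^{iuZ_0(y_p)}$ are admissible. We have
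$$e^{iu\hat\varepsilon_j}=m_j'e^{-iuZ_j(v_p)},\qquad e^{iu\hat Y_j}=m_j''e^{iuZ_j(v_p)}.$$
Expand the exponentials to second order. The remainders are at most
$$C\min\big(Z_j(v_p)^2,|Z_j(v_p)|^3\big)\le C\big(|Z_j(Q_p\zeta)|^3+Z_j(x_p)^2\big).$$

Now $Z_j(Q_p\zeta)=(n-p_n)^{-1}\sum_t\sum_{s\le p}\varepsilon_t\varepsilon_{t-s}\varepsilon_{j-s}$. Apart from at most $2p$ terms with $t=j$ or $t=j-s$, this sum is multilinear, and each monomial occurs at most six times. Hence $\|Z_j(Q_p\zeta)\|_q\le C_q\kappa^{1/2}$. With Lemma 8, the averaged remainders are $\approx0$.

Lemmas 9 and 10 now give
$$\mathbb E_ne^{iu\hat\varepsilon_j}\approx\mathbb E_nm_j'-iu\langle\bar m',\zeta\rangle-iu\kappa E[m'\varepsilon_0]-\tfrac12u^2\kappa E[m'],$$
$$\mathbb E_ne^{iu\hat Y_j}\approx\mathbb E_nm_j''+iu\langle\bar m'',\zeta\rangle-\tfrac12u^2\kappa E[m''].$$

Let $m$ be $m'-e^{iu\varepsilon_0}$ or $m''-e^{iuY_0}$. By (6.1), $\|m\|_q+\sum_l\|m-m^{(l)}\|_q\le C_qp^{-\gamma}$. We may therefore replace $m'$ by $e^{iu\varepsilon_0}$ and $m''$ by $e^{iuY_0}$ everywhere except in the means of the two leading averages. Multiply the two expansions and use $iE[\varepsilon_0e^{iu\varepsilon_0}]=\chi'(u)$. □

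## 7. Truncation and a lacunary example.

Write $d_{p,s}$ for the coordinates of $d_p$. Put $\mu_3=E[\varepsilon_0^3]$ and
$$\Gamma_p=\sum_{s\ge1}d_{p,s}\,\varphi_s\,(\varphi_s-d_{p,s}).$$

**Lemma 11.** *We have $|\Gamma_p|\le CT_p^2$. If the fourth moment is finite, then for small $|u|$, uniformly in $p$,*
$$\chi_p/\chi_X(u)=1+\tfrac i2\mu_3u^3\Gamma_p+O(u^4T_p^2).$$

*Proof.* Near zero, $(\log\chi)''(x)=-1-i\mu_3x+O(x^2)$. Integrating twice gives
$$\log\frac{\chi(a)\chi(a')}{\chi(a+a')}=aa'+\tfrac i2\mu_3aa'(a+a')+O\big(|aa'|(|a|+|a'|)^2\big).$$
Take $a=ud_{p,s}$ and $a'=u(\varphi_s-d_{p,s})$, and sum over $s$. The left-hand sides add up to a logarithm of $\chi_p/\chi_X(u)$. The quadratic terms add up to $u^2\langle d_p,y_p\rangle=0$.

Both $|\Gamma_p|$ and $\sum_s|d_{p,s}|(|\varphi_s|+|d_{p,s}|)^3$ are at most $C(|d_p|_\varphi+|d_p|^2)$. This is at most $CT_p^2$ by Lemma 1(b). Now exponentiate. □

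We need coefficients for which $\Gamma_p$ is as large as $T_p^2$ for every $p$. It must also be positive, so that truncation cannot offset overfitting.

**Lemma 12.** *Let $0<\beta<1/2$. There are coefficients satisfying (C), (I) and $\sum s^\gamma|\varphi_s|<\infty$ for all $\gamma<\beta$, such that $T_p\le Cp^{-\beta}$ and $\Gamma_p\ge cp^{-2\beta}$ for all $p\ge1$.*

*Proof.* We prescribe the partial autocorrelations. For a small $\vartheta>0$ put
$$\alpha_1=\vartheta,\qquad\alpha_{2^l}=-\alpha_{2^l+1}=\vartheta^32^{-l\beta}\quad(l\ge3),$$
and $\alpha_j=0$ otherwise. Define $a_0=1$ and
$$a_j(z)=a_{j-1}(z)-\alpha_jz^ja_{j-1}(1/z).$$
Until $\vartheta$ is fixed at the end, constants do not depend on it.

We have $|a_j|_1\le\prod_i(1+|\alpha_i|)\le2$. So $a_j-a_{j-1}$ has degree at most $j$ and $\ell_1$-norm at most $2|\alpha_j|$. Hence $a_j$ converges to a series $a$ with
$$|a-a_p|_1\le C\vartheta^3p^{-\beta}.$$
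Moreover, for each $\gamma<\beta$, the series $a-(1-\vartheta z)$ has norm at most $C_\gamma\vartheta^3$ in the algebra with weights $(1+s)^\gamma$.

Put $\phi=1/a$. Then (I) holds, and Wiener's lemma gives the stated summability. Lemma 1(a) gives $T_p=O(p^{-\beta})$. A Neumann series in the algebra with $\gamma=\beta/2$ shows that $\phi-1/(1-\vartheta z)$ has norm at most $C\vartheta^3$ there. Therefore
$$\varphi_1=\vartheta+O(\vartheta^3),\qquad\sum_{s\ge2}\varphi_s^2\le C\vartheta^4,\qquad\sum_{s>p/2}|\varphi_s|\le C\vartheta^3p^{-\beta/2}\quad(p\ge7).\tag{7.1}$$
In particular, (C) holds.

The recursion for $a_j$ is that of Levinson and Durbin. For $j\ge p$, the polynomial $a_p$ is thus the prediction error filter of order $p$ of the autoregression with polynomial $a_j$; see Barndorff-Nielsen and Schou (1973). The orthogonality relations persist as $j\to\infty$. Hence
$$d_p=a_p\phi-1=(a_p-a)\phi .$$

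Since $a_1=\dots=a_7$, it suffices to consider $p\ge7$. Put $x=\vartheta^3p^{-\beta}$, so that $|d_p|\le Cx$. For $j\ge2$, the coefficient of $z$ in $a_j-a_{j-1}$ is $\alpha_j\alpha_{j-1}$. Thus
$$d_{p,1}=-\sum_{j>p}\alpha_j\alpha_{j-1}=\vartheta^6\sum_{l:\,2^l\ge p}2^{-2l\beta}\ge x^2/2 .$$

For $s\le p/2$, the series $z^s+z^sd_{p-s}=z^sa_{p-s}\phi$ lies in $\mathcal S_p$ and is therefore orthogonal to $d_p$. This gives
$$|d_{p,s}|\le|d_p|\,|d_{p-s}|\le Cx^2 .$$
Together with (7.1) we obtain
$$\sum_{2\le s\le p/2}|d_{p,s}|\varphi_s^2\le Cx^2\vartheta^4,\qquad\sum_{s>p/2}|d_{p,s}|\varphi_s^2\le Cx^2\vartheta^3,\qquad\sum_sd_{p,s}^2|\varphi_s|\le Cx^2\vartheta^3 .$$
Hence $\Gamma_p\ge x^2(\vartheta^2/2-C\vartheta^3)$. Now fix $\vartheta$ small enough. □

## 8. Proofs of the theorems.

Put $\mathbb A=\hat F-F$ and $\mathbb B=\hat G-G$. Since $\hat f=f*k_b+k_b'*\mathbb A$, and similarly for $\hat g$,
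$$\hat h-h_n=k_b*k_b*(\mathbb A*dg+\mathbb B*df)+(k_b'*\mathbb A)*(k_b'*\mathbb B).\tag{8.1}$$
Under (C) and (F), convolution with $df$ or $dg$ is a bounded operator on $L_V$. Moreover,
$$(\tilde F-F)*dg=\mathbb G_n,\qquad(\tilde G-G)*df=\mathbb F_n,$$
$$\Lambda(\Delta)*df=\sum_s\Delta_sw_s=\sum_i(\hat\varrho_i-\varrho_i)\nu_i' .$$

**Proof of Theorem 1.** Proposition 1 applies with some $\delta=o(n^{-1/4})$. Up to $o_p(n^{-1/2})$ in $L_V$, we thus have $\mathbb A=\tilde F-F$ and $\mathbb B=\tilde G-G-\Lambda(\Delta)$.

The operators $a\mapsto k_b*a-a$ and $a\mapsto bk_b'*a$ are uniformly bounded on $L_V$. Since $\int k=1$ and $\int k'=0$, they tend to zero pointwise, and hence uniformly on compact sets. By the tightness in Lemma 5, the first term in (8.1) therefore has the asserted expansion.

For the same reason, $k_b'*\mathbb A$ and $k_b'*(\mathbb B+\Lambda(\Delta))$ have norm $o_p(n^{-1/2}/b)$, which is $o_p(n^{-1/4})$ by (B). By (4.3), $\|k_b'*\Lambda(\Delta)\|_V\le C|\Delta|=o_p(n^{-1/4})$. The $V$-norm is submultiplicative under convolution, so the last term in (8.1) is $o_p(n^{-1/2})$. □

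**Proof of Theorem 2.** Lemma 5 gives the weak convergence, and also tightness of $n^{1/2}\sum\zeta_sw_s$. By (4.3),
$$\Big\|\sum_s(\Delta_s-\zeta_s)w_s\Big\|_V\le C|\Delta-\zeta|_\varphi .$$
Now combine Theorem 1 with Lemma 6 for (a), and with Lemma 7 for (b). □

**Proof of Theorem 3.** If $\chi'(u)+u\chi(u)$ vanished near zero, $f$ would have the moments of a normal law and so be normal. We can therefore fix a small $u$ with
$$c_0=|u(\chi'(u)+u\chi(u))\chi_Y(u)|>0 .$$
Let $K_n=(\int e^{iux}k_b(x)\,dx)^2$, which tends to one. The Fourier transform of $\hat h_p-h_n-\mathbb L_n$ at $u$ is
$$K_n\big(\hat\chi_p-\chi_X(u)-\ell_n\big)+(K_n-1)\ell_n .$$
By Lemmas 11 and 1(a), $\chi_p-\chi_X(u)=o(1/p)=o(\kappa)$ uniformly in $p\ge\epsilon n^{1/2}$. By Proposition 2, the transform therefore has modulus $(c_0+o_p(1))\kappa$, uniformly in $\epsilon n^{1/2}\le p\le p_n$. This modulus is a lower bound for the $L_1$-norm. □

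**Proof of Theorem 4.** (a) Take the coefficients of Lemma 12 and put $z_p=\hat\chi_p/\chi_X(u)$. For small $u$,
$$-u\big(\chi'(u)/\chi(u)+u\big)=\tfrac i2\mu_3u^3+O(u^4).$$
Proposition 2 and Lemma 11 give
$$\operatorname{Im}z_p=\tfrac12\mu_3u^3(\Gamma_p+\kappa)+O\big(u^4(p^{-2\beta}+\kappa)\big)+R_p,\qquad R_p\prec n^{-1/2}+\kappa p^{-\eta}.$$
Since $\Gamma_p\ge cp^{-2\beta}$, we can fix $u\neq0$ so small that the second term is at most half the first in modulus, for all $p$ and $n$.

We have $p^{-2\beta}+\kappa\ge n^{-2\beta/(2\beta+1)}$, which exceeds $n^{-1/2}$ by a power of $n$. Also $\kappa p^{-\eta}\le n^{-1/2}+\kappa n^{-\eta/2}$. Hence $R_p=o_p(p^{-2\beta}+\kappa)$ uniformly. With probability tending to one, therefore,
$$|\operatorname{Im}z_p|\ge c\,n^{-2\beta/(2\beta+1)}\qquad\text{for all }p\le p_n .$$

For any symmetric kernel and any bandwidth, the Fourier transform of $\hat h_p$ at $u$ is $K\hat\chi_p$ with $K$ real. The distance from $1$ to the line $\mathbb Rz_p$ is $|\operatorname{Im}z_p|/|z_p|$, and $|z_p|\le1/|\chi_X(u)|$. Thus
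$$\int|\hat h_p-h|\ge|\chi_X(u)|\,|Kz_p-1|\ge|\chi_X(u)|^2\,|\operatorname{Im}z_p| .$$

(b) Put $\delta=n^{-\beta/(2\beta+1)}$, so that $p_n/n\asymp\delta^2\ge n^{-1/2}$. By Lemmas 1(a) and 6, $|\Delta|=O_p(\delta)$ and $|\Delta|_\varphi=O_p(\delta^2)$. Proposition 1(ii), Lemma 5 and (4.3) give $\int|\mathbb A|+\int|\mathbb B|=O_p(\delta^2)$. By (8.1), and (1.1) with $m=1$,
$$\int|\hat h_{p_n}-h|=O_p(\delta^2+\delta^4b^{-2}+b^2)=O_p(\delta^2).\qquad\square$$

## 9. A matrix bound.

**Proof of Lemma 3.** Write $p=p_n$, $v=\sum_{l\le p}a_le_l$ with $\sum a_l^2=1$, and $\tilde X_t=X_t\mathbf 1[1\le t\le n]$. Then $(n-p)\,\mathbb E_nZ_j(v)^2$ equals
$$\sum_{j\in\mathbb Z}\Big(\sum_la_l\tilde X_{j-l}\Big)^2\tag{9.1}$$
minus the terms with $j\le p$ or $j>n$. By Parseval's identity, these boundary terms add up to at most
$$\sup_x\Big|\sum_{t=1}^pX_te^{itx}\Big|^2+\sup_x\Big|\sum_{t=n-p+1}^nX_te^{itx}\Big|^2 .$$
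Nikolskii's inequality bounds the supremum of a trigonometric polynomial of degree $p$ by $Cp^{1/q}$ times its $L_q$-norm. The last display therefore has mean $O(p^{1+2/q})$.

After centering, (9.1) is bounded in modulus, uniformly in $a$, by
$$\sum_{s,s'\ge0}|\varphi_s\varphi_{s'}|\,\sup_x|R_{ss'}(x)|,$$
where $\varphi_0=1$ and
$$R_{ss'}(x)=\sum_{1\le t,t'\le n,\ |t-t'|<p}e^{i(t-t')x}\big(\varepsilon_{t-s}\varepsilon_{t'-s'}-E[\varepsilon_{t-s}\varepsilon_{t'-s'}]\big).$$
The part of $R_{ss'}$ with $t-s=t'-s'$ has a modulus that does not depend on $x$ and has mean $O(n^{1/2})$. The rest is multilinear and has $q$-norm $O((np)^{1/2})$ for each $x$. By Nikolskii's inequality, its supremum has mean $O(p^{1/q}(np)^{1/2})$.

With (2.1) and the symmetry of $D$ we obtain
$$E\|D\|\le C\big(p^{1/q}(p/n)^{1/2}+p^{1+2/q}/n\big),$$
which is the assertion. □
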